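# Minimal Order and Differential Transcendence of the Average Communication Rate for Scalar Gaussian Event-Triggered Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average communication rate (ACR) of a scalar linear Gaussian plant under a deterministic threshold scheduler is known through a recursion of truncated integrals. This paper determines how far that recursion can be condensed into a formula in the threshold. We measure an exact description by the number of states of a differential model in the threshold with an elementary right-hand side. A formula containing $m$ indefinite integrals or error functions gives a model with at most $m$ states. For every plant gain $A\neq0$ and time limit $T\ge3$, the stationary ACR needs exactly $4T-9$ states, or $4T-10$ when $|A|=1$ and $T\ge4$. An explicit triangular model attains this number. Without a time limit, and again for every $A\ne0$, the stationary ACR satisfies no algebraic differential equation in the threshold. Hence no finite composition of elementary, error, Bessel, hypergeometric or Painlevé functions with fixed parameters represents it.

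## I. Introduction

In a networked event-triggered stochastic control system (NET-SCS), a sensor transmits when the remote estimation error leaves a prescribed interval. The threshold that defines this interval is the main design parameter, and the average communication rate (ACR) measures the resulting network load. Resource planning therefore requires the ACR as a function of the threshold.

For a scalar plant in continuous time, this function is the reciprocal of an explicit double integral [2]. In discrete time, each silent step carries *side information*: it truncates the error distribution, which is then convolved with new noise. Existing work neglects the truncation [3], [4], randomizes the threshold to preserve Gaussianity [5], or solves a Fredholm equation numerically [6]. The same equation gives the run length of exponentially weighted moving average (EWMA) control charts [7].

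Zhang, Liu, Mamduhi and Hirche [1] retain the side information and derive an exact recursion for the ACR under a time limit $T$. They point to the difficulty of finding a closed form, carry their analytical calculation to time $k=3$, and use particles beyond it. General exact methods for normal probabilities also apply [8], [9]. In particular, Koyama [9] obtains a linear differential system with one unknown for each nonempty face of the integration region, which here means $3^{T-1}$ unknowns. These results leave open whether a short formula exists. To our knowledge, no lower bound on the size of such a formula has been proved.

This paper settles the question for the scalar Gaussian model of [1] with any nonzero gain $A$. The contributions are the following.

1. An exact triangular differential model in the threshold, with $O(T)$ states, for the transient and stationary ACR.
2. A matching lower bound. For $T\ge3$, the stationary ACR needs exactly $4T-9$ states, with one fewer if $|A|=1$ and $T\ge4$.
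3. A proof that, without a time limit, the stationary ACR satisfies no algebraic differential equation in the threshold.

Several ideas come from earlier work. Differentiating with respect to the interval is invariant imbedding [10]. Counting states through Lie brackets is due to Fliess [11], whose theorem concerns models valid for all inputs. Our inputs are fixed Gaussians, and we bridge this difference with the method of Ax and Rosenlicht [12], [13]. Related independence results for iterated integrals appear in [14]. The third result is of the same kind as Hölder's theorem on the Gamma function (see [15]), and part of its proof adapts arguments of Ostrowski [16] and of Grigoriev and Singer [17].

Sec. II states the problem, and Sec. III constructs the model. Sec. IV gives the lower bound, and Sec. V removes the time limit. Sec. VI revisits the examples of [1], and Sec. VII concludes. The proofs are in the Appendix.

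*Notation:* A prime or $D$ denotes $\mathrm d/\mathrm dt$. For $c\ge0$, put
$$\omega[c](t)=\sqrt{c/2\pi}\,e^{-ct^2/2},$$
so that $\omega[0]=0$. For a polynomial $Q(t,Y_0,\dots,Y_m)$, write $Q[y]=Q(t,y,y',\dots,y^{(m)})$ and $Q_i=\partial Q/\partial Y_i$.

## II. Problem Statement and Preliminaries

### A. The NET-SCS and Its ACR

The plant is $x_{k+1}=Ax_k+Bu_k+w_k$, with real scalar variables and independent noise $w_k\sim\mathcal N(0,\sigma^2)$. A transmission at time $\iota$ resets the estimation error to $e_\iota=0$. Between transmissions,
$$e_{k+1}=Ae_k+w_k. \tag{1}$$
The communication status satisfies $\delta_0=1$. Afterwards, $\delta_k=1$ exactly when $|e_{k-1}|\ge\eta$ or $k-\iota>T$.

By scaling, we take $\sigma=1$ and use the threshold $t=\eta/\sigma$. Replacing $e_k$ by $(-1)^ke_k$ shows that the rates depend only on $|A|$. **We assume $A>0$ in all constructions and proofs.**

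From now on, $e_k$ denotes (1) without resets. Set $S_0=1$ and
$$S_n(t)=P(|e_1|<t,\dots,|e_n|<t\mid e_0=0).$$
For $n\le T$, the predictive index $P_n$ of [1] is $S_{n-1}$. By [1, Eq. (16) and Theorem 1], the transient and stationary ACR satisfy
$$\mathsf E(\delta_k)=1-\sum_{n=1}^{\min(k,T)}S_{n-1}\mathsf E(\delta_{k-n}),\qquad r_T=\frac1{1+S_0+\dots+S_{T-1}}. \tag{2}$$
Without a time limit, the rate is
$$r_\infty=\frac1{1+G},\qquad G=\sum_{n\ge0}S_n. \tag{3}$$
Here $G$ is the mean of $\tau=\min\{n\ge1:|e_n|\ge t\}$ when $e_0=0$.

These functions are analytic. Indeed, $S_n=(K_t^n1)(0)$, where
$$(K_tf)(x)=\int_{-1}^1t\,\omega[1]\big(t(y-Ax)\big)f(y)\,\mathrm dy \tag{4}$$
is an entire family of operators on $C[-1,1]$. For real $t\ge0$, we have $\|K_t\|\le P(|w_0|<t)<1$. Thus each $S_n$ is entire, and the series (3) converges locally uniformly in a complex neighborhood of $[0,\infty)$.

### B. The Order of an Exact Description

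Let $\mathcal M$ be the field of meromorphic functions on a disc centered at some $t>0$. A function is *elementary over* a subfield of $\mathcal M$ if it is reached by finitely many adjunctions of algebraic elements, exponentials and logarithms within $\mathcal M$.

**Definition 1.** The *order* $\operatorname{ord}(y)$ is the least $m$ such that, on some disc, there are $\theta_1,\dots,\theta_m\in\mathcal M$ for which $\theta_1',\dots,\theta_m'$ and $y$ are elementary over $\mathbb C(t,\theta_1,\dots,\theta_m)$. If there is no such $m$, the order is infinite.

Thus the order counts the states of a model $\theta'=R(t,\theta)$, $y=R_0(t,\theta)$ with elementary $R$ and $R_0$. The constants of the model may depend arbitrarily on $A$ and $T$. A formula built from elementary operations and $m$ indefinite integrals or error functions has order at most $m$, with one state for each of them.

A function $y$ is *differentially algebraic* if $Q[y]=0$ for some nonzero complex polynomial $Q$. Finite order implies this property, because the field in Definition 1, with its elementary adjunctions, is closed under $D$ and has finite transcendence degree. Differentially algebraic functions are closed under arithmetic, differentiation, integration, composition and inversion [15], [16].

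## III. A Differential Model of the Communication Rate

### A. The Boundary Probabilities

Besides $S_n$, we use four families:
$$\begin{aligned}
F_n&=P(|e_i|<t,\ 0<i\le n\mid e_0=t),\\
X_n&=P(|e_i|<t,\ 0<i<n\mid e_0=0,\ e_n=t),\\
U_n&=P(|e_i|<t,\ 0<i<n\mid e_0=t,\ e_n=t),\\
V_n&=P(|e_i|<t,\ 0<i<n\mid e_0=t,\ e_n=-t).
\end{aligned}$$
We have $S_0=F_0=X_1=U_1=V_1=1$. All other members vanish at $t=0$. Put $s_n=\sum_{j=0}^{n-1}A^{2j}$, $\varsigma=\operatorname{sgn}(1-A)$, $\kappa=|1-A^2|$, and
$$\alpha_n=\frac1{s_n},\qquad\beta_n=\frac{(1-A^n)^2}{s_n},\qquad\gamma_n=\frac{(1+A^n)^2}{s_n}.$$

**Theorem 1.** *The following equations hold. All sums run over $i+j=n$ with $i\ge1$, where $j\ge0$ in the first two lines and $j\ge1$ in the others.*
$$\begin{aligned}
S_n'&=2\sum\omega[\alpha_i]X_iF_j,\\
F_n'&=\sum\big(\varsigma\,\omega[\beta_i]U_i+\omega[\gamma_i]V_i\big)F_j,\\
X_n'&=\sum X_i\big(\omega[\alpha_i+\beta_j-\alpha_n]U_j+\omega[\alpha_i+\gamma_j-\alpha_n]V_j\big),\\
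U_n'&=\sum\big(\omega[\beta_i+\beta_j-\beta_n]U_iU_j+\omega[\gamma_i+\gamma_j-\beta_n]V_iV_j\big),\\
V_n'&=2\sum\omega[\beta_i+\gamma_j-\gamma_n]U_iV_j.
\end{aligned}\tag{5}$$

*Proof.* See Appx. A. ∎

Each unknown in (5) is an indefinite integral of a polynomial in earlier unknowns, with Gaussian coefficients. Solving this system once gives the whole curve of the ACR against the threshold.

### B. Expansion in Iterated Integrals

A *word* is a finite sequence of positive numbers, called *letters*. Define
$$I_\emptyset=1,\qquad I_{cW}(t)=\int_0^t\omega[c](s)\,I_W(s)\,\mathrm ds.$$
By the product rule, $I_WI_{\tilde W}$ is a sum of such integrals of length $|W|+|\tilde W|$.

Each probability above constrains the error at certain *free* times. To *pin* a free time is to condition on the value $t$ or $-t$ there. Consecutive conditioned times, including time $0$, bound a *segment*. A segment has type $\alpha$ if it starts at the value $0$, type $\beta$ if its end values agree, and type $\gamma$ if they are opposite. Its *energy* is $\alpha_j$, $\beta_j$ or $\gamma_j$, where $j$ is its length.

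Given a set of pins, the probability factors by the Markov property. By (5) and the product rule, its derivative is a sum over one further pin. The weight of that pin is $\pm\omega[c]$, where $c$ is the increase in total energy. Iteration gives the following.

**Property 1.** A member $f$ of the five families with $m$ free times equals $\sum\pm I_{c_1\cdots c_m}$. The sum runs over all signs and orderings of the $m$ pins, and $c_l$ is the energy added by the $l$-th pin. Terms with some $c_l=0$ are omitted.

We write $\langle f,W\rangle$ for the coefficient of $I_W$ in $f$, and extend this pairing linearly. The function $f_c=\sum_W\langle f,cW\rangle I_W$ is then the coefficient of $\omega[c]$ in (5).

## IV. The Minimal Order with a Time Limit

Fix $n\ge2$ and a finite alphabet containing the letters of all the above functions with at most $n$ free times. Let $\mathfrak A$ be the complex algebra of words under concatenation, with words longer than $n$ set to zero. Let $\mathfrak f\subset\mathfrak A$ be the Lie algebra generated by the letters. For $W=c_1\cdots c_m$, write $[W]=[c_1,[c_2,\dots,[c_{m-1},c_m]\dots]]$.

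Consider the list
$$\mathcal L_n:\quad S_n;\quad X_2,\dots,X_n;\quad F_1,\dots,F_{n-1};\quad U_2,\dots,U_{n-1};\quad V_2,\dots,V_{n-1},$$
with $F_2$ omitted if $A=1$. It has $N_{n+1}$ members, where
$$N_k=\begin{cases}4k-10,&|A|=1\text{ and }k\ge4,\\4k-9,&\text{otherwise.}\end{cases}$$

**Proposition 1.** *The functionals $\langle f,\cdot\rangle$, $f\in\mathcal L_n$, are linearly independent on $\mathfrak f$.*

*Proof.* See Appx. B. ∎

The next statement connects this combinatorial fact with Definition 1.

**Proposition 2.** *The integrals $I_W$, $|W|\le n$, are linearly independent over $\mathbb C$. Moreover:*

1. *For each $\xi\in\mathfrak f$, there is a derivation $\partial_\xi$ of $\mathcal M$ that vanishes on $\mathbb C(t)$ and satisfies, on the span of the $I_W$,*
$$\partial_\xi f=\sum_W\langle f,W\xi\rangle I_W. \tag{6}$$
*It commutes with $D$ on the algebra generated by $t$, the $\omega[c]$ and the $I_W$.*
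2. *If $y$ lies in this span and $\operatorname{ord}(y)\le m$, there is a subspace $\mathfrak g\subset\mathfrak f$ of codimension at most $m$ such that $\langle y,W\xi\rangle=0$ for all $W$ and all $\xi\in\mathfrak g$.*

*Proof.* See Appx. C. ∎

**Theorem 2.** *For every real $A\ne0$ and every integer $T\ge3$,*
$$\operatorname{ord}(r_T)=N_T.$$
*This value is attained by a formula with $N_T$ indefinite integrals, whose results may be reused. For $3\le k\le T$, the transient ACR satisfies*
$$N_k\le\operatorname{ord}\big(\mathsf E(\delta_k)\big)\le N_k+k-2.$$

*Proof.* See Appx. D. ∎

The growth of the expressions observed in [1] is therefore unavoidable. The assumption $A\ne0$ is needed: for $A=0$ we have $S_n=S_1^n$, and one error function suffices for every $T$, including $T=\infty$.

## V. The Communication Rate without a Time Limit

Theorem 2 does not decide the case $T=\infty$, because an infinite series can be simpler than its partial sums. No such simplification occurs here.

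**Theorem 3.** *For every real $A\ne0$, neither $r_\infty$ nor $G$ is differentially algebraic on any interval of positive thresholds. In particular, $\operatorname{ord}(r_\infty)=\infty$.*

*Proof.* It suffices to treat $G$ with $A>0$. By analyticity, an equation valid on an interval holds near all of $[0,\infty)$. Appx. E excludes this for algebraic $A$, Appx. F for transcendental $A>1$, and Appx. G for transcendental $A<1$. ∎

Elementary and error functions are differentially algebraic, as are Bessel, hypergeometric and Painlevé functions with fixed parameters. No finite combination of them under the operations listed in Sec. II-B represents $r_\infty$. The same holds for its inverse, which gives the threshold for a prescribed communication budget.

**Remark 1.** For $A=1$, $G$ is the mean exit time of a Gaussian random walk from $(-t,t)$, started at $0$. For $0<A<1$, it is the in-control average run length of the two-sided Gaussian EWMA chart with fixed limits, started at its target [7]. Theorem 3 applies to both.

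**Remark 2.** The lower bounds concern exact descriptions in the sense of Sec. II-B. They do not restrict approximations, infinite series, definite integrals with $t$ as a parameter, or formulas using functions such as $\Gamma$ that are themselves not differentially algebraic.

## VI. Comparison with the Existing Analytical Method

At time $k=3\le T$, (2) gives $\mathsf E(\delta_3)=S_1-S_2$. Theorem 1 yields the three-state model
$$\begin{aligned}
F_1'&=\varsigma\,\omega[\beta_1]+\omega[\gamma_1],\\
X_2'&=\omega[1+\beta_1-\alpha_2]+\omega[1+\gamma_1-\alpha_2],\\
\mathsf E(\delta_3)'&=2\omega[1](1-F_1)-2\omega[\alpha_2]X_2,
\end{aligned}$$
with zero initial values. It is minimal by Theorem 2. For $A=1.25$ and $t=1$, it gives $\mathsf E(\delta_3)\approx0.282$, in agreement with the value $0.2818$ in [1].

The numerical example of [1] has $A=1.25$ and $T=5$, so its stationary ACR has order exactly $11$. The vehicle-following example has $A=1$ and $T=20$. Its order is exactly $70$, whereas a linear system with one unknown per face has $3^{19}$ states.

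## VII. Conclusion

For scalar Gaussian plants with nonzero gain, we have found the smallest exact differential model of the stationary ACR as a function of the threshold. Its size grows linearly with the time limit, and no finite model exists once the limit is removed. Whether a model of polynomial size in $T$ exists for vector plants remains open.

## Appendix

### A. Proof of Theorem 1

Under the conditioning that defines any of the five functions, the free variables have the form $e_i=m_it+\zeta_i$. Here $\zeta$ is a nondegenerate centered Gaussian vector whose law does not depend on $t$. The function is the probability of the box
$$-(1+m_i)t<\zeta_i<(1-m_i)t.$$

Its derivative is a sum over the facets $e_i=\epsilon t$, $\epsilon=\pm1$. Each term is the product of $1-\epsilon m_i$, the density of $\zeta_i$ at $(\epsilon-m_i)t$, and the conditional probability of the remaining constraints. The first two factors multiply to
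$$\operatorname{sgn}(1-\epsilon m_i)\,\omega[c],\qquad c=(1-\epsilon m_i)^2/\operatorname{Var}(\zeta_i).$$
By the Markov property and symmetry, the third factor is the product displayed in (5).

For $S_n$, we have $m_i=0$ and $c=\alpha_i$. For $F_n$, we have $m_i=A^i$, which gives $\varsigma\,\omega[\beta_i]$ and $\omega[\gamma_i]$.

For the other three families, the conditional density of $e_i$ is a product of two transition densities divided by a third. Comparing exponents gives the values of $c$ in (5). The conditional means satisfy $(1+A^2)m_i=A(m_{i-1}+m_{i+1})$. Hence $|m_i|$ is convex in $i$ and is at most $1$, so no negative sign occurs. ∎

### B. Proof of Proposition 1

*1) Ordering the letters.* For $A\ne1$ and $h=|\log A|$,
$$\alpha_j=\tfrac\kappa2(\coth jh+\varsigma),\qquad\beta_j=\kappa\tanh\tfrac{jh}2,\qquad\gamma_j=\kappa\coth\tfrac{jh}2.$$
For $A=1$, these numbers are $1/j$, $0$ and $4/j$. Thus $\alpha_j$ and $\gamma_j$ are strictly decreasing and strictly convex, and $\beta_i<\gamma_j$ for all $i,j$. Also,
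$$\gamma_1-\gamma_2=\gamma_2-\beta_1=2A,\qquad0<1-\alpha_{j+1}=\frac{A^2s_j}{s_{j+1}}<\min(1,A^2)\le A. \tag{7}$$
Define
$$a_j=\gamma_1+\alpha_j-\alpha_{j+1},\qquad b_j=\beta_1+\beta_j-\beta_{j+1},\qquad d_j=\beta_1+\gamma_j-\gamma_{j+1}.$$
Convexity, the strict concavity of $\tanh$, and (7) give
$$\begin{gathered}
2\gamma_1-\beta_2>a_1>a_2>\dots>\gamma_1>1\ge\alpha_j,\\
d_1>d_2>\dots>\beta_1\ge b_j,\\
0<b_1<b_2<\dots<\beta_1<\beta_2<\cdots\quad(A\ne1).
\end{gathered}\tag{8}$$

*2) Isolated words.* Read a word in Property 1 from right to left. It records successive removals of pins from a path made of unit segments. Each removal merges two adjacent segments or, for $S$ and $F$, deletes the last segment. Only the deletion of a $\beta$-segment carries a sign, namely $\varsigma$.

The sum of the letters is the energy of the fully pinned path minus the initial energy. Since $\gamma_1-\beta_1=4A$, this sum determines the number $k$ of unit $\gamma$-segments.

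We claim that each word below has a nonzero coefficient in the indicated function, and that all its other rearrangements have coefficient zero.

| Row | Function | Word | $k$ |
|---|---|---|---|
| 1 | $S_n$ | $\alpha_na_{n-1}\cdots a_1$ | $n-1$ |
| 2 | $X_{m+1}$ | $a_m\cdots a_1$ | $m$ |
| 3 | $V_{m+1}$ | $d_m\cdots d_1$ | $1$ |
| 4 | $U_{m+1}$, $A\ne1$ | $b_m\cdots b_1$ | $0$ |
| 5 | $F_m$, $A\ne1$ | $\beta_mb_{m-1}\cdots b_1$ | $0$ |
| 6 | $U_{m+1}$, $A=1$ | $(\gamma_1+\gamma_m)\,d_{m-1}\cdots d_1$ | $2$ |
| 7 | $F_m$, $A=1$ | $\gamma_md_{m-1}\cdots d_1$ | $1$ |

Consider a sequence of removals that produces a rearrangement of the listed word. The letter sum forces the listed value of $k$.

- *Rows 1 and 2.* Suppose the path is an $\alpha$-segment of length $j$ followed by at least one unit $\gamma$-segment. The next letter is $a_j$, $2\gamma_1-\beta_2$ or $\gamma_1$. By (8), only $a_j$ is available, so every removal is forced.
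- *Row 3.* Merging two unit $\beta$-segments gives $b_1$, which is unavailable. The $\gamma$-segment therefore absorbs the others one at a time.
- *Rows 4 and 5.* The letter $b_1$ occurs at most once, so every merge after the first joins the long segment to a unit segment. Deleting a segment of length $j<m$ would give the unavailable letter $\beta_j$.
- *Rows 6 and 7.* A removal involving only $\beta$-segments gives zero. Hence merging the two $\gamma$-segments, or deleting the single one, must come last. All earlier removals absorb a unit $\beta$-segment. In row 6, only one $\gamma$-segment can grow, because $d_1$ occurs at most once.

In each row, the described removals can be carried out, and all of them produce the listed word with the same sign. This proves the claim.

If the last letter of $W$ occurs only once, then $W$ has coefficient $1$ in $[W]$. By (8), this holds in rows 1 to 5. For $A=1$ we have $d_1=2$, so it also holds in rows 6 and 7, except for $F_2$, where $\gamma_2=d_1$. Thus every $f\in\mathcal L_n$ pairs nontrivially with the bracket of its word.

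*3) Separating the functions.* Functions with different numbers of free times involve words of different lengths, and only $S_n$ has length $n$. For a word of length $m$, subtract $m\beta_1$ from its letter sum and reduce modulo $8A$. The number $k$ is even for $U$ and odd for $V$. By (7), the possible residues are as follows.

| Function | Residue | Range |
|---|---|---|
| $F_m$ | $4Ak$ | $\{0,4A\}$ |
| $X_{m+1}$ | $1-\alpha_{m+1}+4Ak$ | $(0,A)\cup(4A,5A)$ |
| $V_{m+1}$ | $\gamma_1-\gamma_{m+1}$ | $[2A,4A)$ |
| $U_{m+1}$ | $\beta_1-\beta_{m+1}$ | $(6A,8A)$ if $A\ne1$, and $\{0\}$ if $A=1$ |

For $A\ne1$, the matrix pairing $\mathcal L_n$ with the chosen brackets is therefore diagonal. For $A=1$, the word chosen for $F_m$ has residue $4A$. The only possible off-diagonal entries then pair $F_m$ with the bracket chosen for $U_{m+1}$. In both cases, the matrix is triangular with nonzero diagonal. ∎

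### C. Proof of Proposition 2

We use the following result [13, Proposition 4]. Let $E\subset L$ be fields of characteristic zero, let $\rho_i\in E$ be linearly independent over $\mathbb Q$, and let $v,g_i\in L$ with $g_i\ne0$. If $\sum_i\rho_i\,\mathrm dg_i/g_i=\mathrm dv$ in the module of Kähler differentials $\Omega_{L/E}$, then $v$ and all $g_i$ are algebraic over $E$.

We also use an elementary fact:

$(*)$ *An $\mathcal M$-subspace of $\mathcal M^r$ that is stable under $D$ has a basis of constant vectors.*

Indeed, the derivative of a vector in its reduced echelon basis vanishes at every pivot, and so is zero.

*1) Admissible derivations.* Call a derivation $\partial$ of $\mathcal M$ *admissible* if it vanishes on $\mathbb C(t)$ and satisfies $\partial g=g\,\partial f$ whenever $g'=gf'$. No continuity is assumed. The admissible derivations form an $\mathcal M$-space $\mathcal D$. By the Leibniz rule, $\mathcal D$ is closed under commutators and under $\partial\mapsto[D,\partial]$. An admissible derivation that kills a subfield also kills everything elementary over it. In particular, it kills each $\omega[c]$.

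Put $Z=\sum_WI_WW\in\mathcal M\otimes\mathfrak A$ and $\mu(\partial)=Z^{-1}\partial Z$. From $Z'=\big(\sum_c\omega[c]\,c\big)Z$ we obtain
$$\mu(\partial)'=\mu([D,\partial]). \tag{9}$$
By Chen's theorem [18], $\log Z$ is a Lie element. Hence
$$\mu(\partial)=\sum_{j\ge0}\frac{(-\operatorname{ad}\log Z)^j}{(j+1)!}\,\partial\log Z\in\mathcal M\otimes\mathfrak f.$$
By (9) and $(*)$, $\mu(\mathcal D)=\mathcal M\otimes\mathfrak h$ for a subspace $\mathfrak h\subset\mathfrak f$. If $\partial_iZ=Z\xi_i$ with constant $\xi_i$, then $[\partial_1,\partial_2]Z=Z[\xi_1,\xi_2]$. Thus $\mathfrak h$ is a Lie subalgebra.

*2) We have $\mathfrak h=\mathfrak f$.* Since $\mathfrak f$ is nilpotent, it suffices to show that $\mathfrak h$ projects onto the span of the letters. Otherwise, all of $\mathcal D$ kills some $H=\sum_cq_cI_c$ with constants $q_c$ that are not all zero.

Let $E$ be the field generated over $\mathbb C(t)$ by the $\omega[c]$. The admissible derivations are the functionals on $\Omega_{\mathcal M/E}$ that kill the forms $\mathrm dg/g-\mathrm df$ with $g'/g=f'$. Therefore there is a finite relation
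$$\mathrm dH=\sum_i\rho_i(\mathrm dg_i/g_i-\mathrm df_i),\qquad g_i'/g_i=f_i',\quad\rho_i\in\mathcal M.$$

As $\partial$ ranges over the derivations vanishing on $E$, the vectors $\big(\partial H,(\partial g_i/g_i-\partial f_i)_i\big)$ form an $\mathcal M$-space. Since $H'\in E$, differentiating such a vector replaces $\partial$ by $[D,\partial]$. By $(*)$, we may therefore choose the $\rho_i$ constant. Passing to a $\mathbb Z$-basis of the group they generate, and to the corresponding monomials in the $g_i$, makes them linearly independent over $\mathbb Q$.

The cited result shows that the $g_i$ and $v=H+\sum\rho_if_i$ are algebraic over $E$. They satisfy
$$\sum_cq_c\,\omega[c]=v'-\sum_i\rho_i\,g_i'/g_i.$$
Taking traces and norms gives an identity of the same form with $v,g_i\in E$.

The functions $e^{-ct^2/2}$, $c\in\mathbb R$, are linearly independent over $\mathbb C(t)$. Thus $E$ embeds in the differential field of formal series $\sum_cR_c(t)e^{-ct^2/2}$ with rational coefficients and exponents increasing to $+\infty$. In this field, a logarithmic derivative is a rational function plus the derivative of a series. Comparing coefficients at a letter $c$ with $q_c\ne0$ gives a rational $R$ for which $R'-ctR$ is a nonzero constant. Such an $R$ can have no finite pole, and no polynomial satisfies this equation. This contradiction proves $\mathfrak h=\mathfrak f$.

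*3) The assertions.* Choose $\partial_\xi\in\mathcal D$ with $\partial_\xi Z=Z\xi$. This is (6). By (9), the admissible derivation $[D,\partial_\xi]$ kills every $I_W$, which proves the commutation in part 1.

For a letter $c$, the derivation $\partial_c$ maps $I_{Wc}$ to $I_W$ and kills the integrals whose words do not end in $c$. Applying these derivations along a longest word of a linear relation isolates its coefficient. Hence the $I_W$ are linearly independent.

For part 2, take states $\theta_1,\dots,\theta_m$ for $y$, and let $\mathcal D_\theta$ be the set of admissible derivations that kill them. It has codimension at most $m$ in $\mathcal D$. It kills $y$ and each $\theta_i'$, so it is stable under $[D,\cdot]$. By (9) and $(*)$, $\mu(\mathcal D_\theta)=\mathcal M\otimes\mathfrak g$, where $\mathfrak g$ has codimension at most $m$ in $\mathfrak f$. For $\xi\in\mathfrak g$ we obtain $\sum_W\langle y,W\xi\rangle I_W=0$, and every coefficient vanishes. ∎

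### D. Proof of Theorem 2

*Upper bounds.* Put $n=T-1$. Take the members of $\mathcal L_n$ as states, with $S_n$ replaced by $S_1+\dots+S_n$. System (5) closes on these functions if $A\ne1$. If $A=1$, it gives
$$F_1'=\omega[4],\qquad V_2'=2\omega[2],\qquad F_2'=\omega[4]F_1+\omega[2]V_2.$$
Thus $F_2=F_1^2/2+V_2^2/4$, and the system again closes. This describes $r_T$ with $N_T$ integrals. For $\mathsf E(\delta_k)$, use $\mathcal L_{k-1}$ together with $S_1,\dots,S_{k-2}$.

*Lower bounds.* Take $y=1/r_T$ with $n=T-1$, or $y=-\mathsf E(\delta_k)$ with $n=k-1$. By (2), and induction in the second case, $y$ equals $S_n$ plus a combination of integrals of length less than $n$.

Suppose $\operatorname{ord}(y)\le m$, and take $\mathfrak g$ from Proposition 2. The lowest-degree homogeneous parts of its elements span a space $\mathfrak g_0\subset\mathfrak f$ of the same dimension. If $\xi\in\mathfrak g$ has lowest part $\xi_0$ of degree $d$, then for $|W|=n-d$,
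$$\langle S_n,W\xi_0\rangle=\langle y,W\xi\rangle=0.$$
For other lengths, the left side vanishes trivially. Hence $\partial_\xi S_n=0$ for every $\xi\in\mathfrak g_0$.

Fix such a $\xi$. By (6), if $\partial_\xi$ kills $f$, then it kills every $f_c$. The $\alpha_i$ are distinct, and the $\gamma_i$ are distinct and exceed all $\beta_j$. Thus (5) gives
$$(S_n)_{\alpha_i}=2X_iF_{n-i},\qquad(F_j)_{\gamma_i}=V_iF_{j-i}.$$
Taking $i=1$ shows that $\partial_\xi$ kills $F_{n-1},\dots,F_1$. These functions are nonzero, so it also kills $X_2,\dots,X_n$ and $V_2,\dots,V_{n-1}$.

For $2\le i\le n-1$, put $c=\alpha_1+\beta_i-\alpha_{i+1}>0$. Then $(X_{i+1})_c$ equals $U_i$ plus, possibly, products $X_lV_j$ with $j\le i$ and $X_lU_j$ with $j<i$. By induction, $\partial_\xi$ kills each $U_i$.

The empty-word coefficient in (6) now gives $\langle f,\xi\rangle=0$ for all $f\in\mathcal L_n$. By Proposition 1, $m\ge\operatorname{codim}\mathfrak g_0\ge N_{n+1}$. ∎

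### E. Proof of Theorem 3 for Algebraic $A$

Suppose $Q[G]=0$ with $Q\ne0$. Put $\lambda=(2\pi)^{-1/2}$. By (4), $S_n\in\lambda^nt^n\mathbb Q[A][[t]]$, so the Taylor coefficients of $G$ at zero lie in $\mathbb Q(A)[\lambda]$. The condition $Q[G]=0$ is a homogeneous linear system in the coefficients of $Q$, with entries in this ring. We may therefore take the coefficients of $Q$ in the same ring.

By Lindemann's theorem, $\lambda$ is transcendental over $\mathbb Q(A)$. We may thus substitute $\lambda z$ for $\lambda$, where $z$ is an indeterminate. It follows that
$$\mathbf G=\sum_{n\ge0}z^nS_n\in\mathcal M[[z]]$$
is annihilated by a nonzero polynomial in $\mathbb C[z,t,Y_0,\dots,Y_m]$. Let $Q$ now denote one of least total degree in the $Y_i$. Then the series $Q_i[\mathbf G]$ are not all zero. Write
$$Q_i[\mathbf G]=z^\nu\ell_i(t)+O(z^{\nu+1}),$$
with the $\ell_i$ not all zero.

For $n\ge2$, apply Proposition 2 with $\xi=[a_{n-1}\cdots a_1]$. Every word in $S_k$, $k\ge1$, begins with a letter $\alpha_i\le1$, whereas all $a_j$ exceed $1$. By (6), $\partial_\xi S_k=0$ for $k<n$, and
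$$H_n:=\partial_\xi S_n=\sum_{i=1}^n\langle S_n,\alpha_i\xi\rangle I_{\alpha_i}.$$
The coefficient of $I_{\alpha_n}$ is nonzero by row 1 in Appx. B. Hence $H_2,H_3,\dots$ are linearly independent.

Apply $\partial_\xi$ coefficientwise to $Q[\mathbf G]=0$. The coefficient of $z^{\nu+n}$ is
$$\sum_{i=0}^m\ell_iH_n^{(i)}=0.$$
One nonzero linear differential equation thus has infinitely many independent solutions, which is impossible. ∎

### F. Proof of Theorem 3 for Transcendental $A>1$

*1) Returns after an exit are negligible.* Let $\tilde G=\sum_{n\ge0}P(|e_n|<t\mid e_0=0)$, so that $\tilde G'=2\sum_{n\ge1}\omega[\alpha_n]$. The difference $\tilde G-G$ is the expected number of visits to $(-t,t)$ after $\tau$. If $|x|\ge t>|y|$, then $|y-A^nx|\ge(A^n-1)t$. The strong Markov property gives
$$0\le\tilde G-G\le2t\,e^{-\beta_1t^2/2}\sum_{n\ge1}(2\pi s_n)^{-1/2},$$
and the sum converges because $A>1$.

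As $t\to\infty$, the operators (4) satisfy
$$\|(I-K_t)^{-1}\|\le1+2t\sum_{n\ge1}(2\pi s_n)^{-1/2}=O(t),\qquad\|D^jK_t\|=O(t^{-j}).$$
Hence every derivative of $G$ is $O(t)$, and the same is true of $\tilde G$. Apply the inequality $|f'(t)|\le2h^{-1}\sup|f|+h\sup|f''|$ on $[t,t+h]$ repeatedly, with $h$ exponentially small. It shows that each derivative of $\tilde G-G$ is $O(e^{-\varepsilon t^2})$, for some $\varepsilon>0$ depending on its order.

*2) A scaling limit.* We have $\kappa\le A^{2n}\alpha_n\le A^2$ and $A^{2n}\alpha_n\to\kappa$. By dominated convergence,
$$A^kG'(A^kt)\longrightarrow\sqrt{2\kappa/\pi}\;\chi(\kappa t^2/2),\qquad\chi(s)=\sum_{n\in\mathbb Z}A^ne^{-A^{2n}s},$$
locally uniformly on $t>0$, together with all derivatives.

Suppose $G$ is differentially algebraic. The functions on the left then satisfy nonzero equations with one fixed finite set of monomials. Normalize the coefficient vectors and pass to a convergent subsequence. The limit is differentially algebraic, and so is $\chi$. Therefore $Q(s,\chi,\dots,\chi^{(m)})=0$ throughout $\operatorname{Re}s>0$, for some $Q\ne0$.

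*3) Vertical translates.* We use Bohr's method. The numbers $A^{2n}$, $n\in\mathbb Z$, are linearly independent over $\mathbb Q$. Fix $\epsilon_0,\dots,\epsilon_m$ on the unit circle. By Kronecker's theorem and a diagonal choice, there are $y_k\to\infty$ such that $e^{-\mathrm iA^{2n}y_k}$ tends to $\epsilon_n$ for $0\le n\le m$, and to $1$ for every other $n$.

Let $Q^*(Y_0,\dots,Y_m)\ne0$ be the leading coefficient of $Q$ in $s$. Evaluate the equation at $s=1+\mathrm iy_k$, divide by the leading power of $s$, and take the limit. Then $Q^*$ vanishes at the vector of derivatives of orders $0,\dots,m$, at $s=1$, of
$$\chi(s)+\sum_{n=0}^m(\epsilon_n-1)A^ne^{-A^{2n}s}.$$
By the Vandermonde determinant, this vector is an invertible affine function of $\epsilon$. A polynomial that vanishes on the unit torus is zero. Hence $Q^*=0$, a contradiction. ∎

### G. Proof of Theorem 3 for Transcendental $0<A<1$

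Here $\beta_n=\kappa(1-A^n)/(1+A^n)$ increases to $\kappa$. As a rational function of $A$, $\beta_n/\kappa$ has a pole at $e^{\mathrm i\pi/n}$, and the earlier ones do not. Since $A$ is transcendental,
$$\beta_n\notin\Lambda_{n-1}:=\mathbb Z\beta_1+\dots+\mathbb Z\beta_{n-1}. \tag{10}$$

*1) An equation outside the interval.* Let $\mathcal P$ be the transition operator of (1), $p_n$ its $n$-step density, and $\varrho=\omega[\kappa]$ its stationary density. The function $g(x)=\mathsf E(\tau\mid e_0=x)$ is bounded and even, with $g(0)=G$. It satisfies
$$g-\mathcal Pg=1-\mathcal P(g\,1_{|x|\ge t}).$$
Integrating against $\varrho$ gives Kac's identity $2\int_t^\infty g\varrho=1$. Iterating the equation, subtracting its value at zero, and passing to the limit gives
$$g(x)+\sum_{n\ge1}\int_t^\infty\big(p_n(x,y)+p_n(-x,y)-2p_n(0,y)\big)g(y)\,\mathrm dy=G. \tag{11}$$

Set $x=t+r$ and $y=t+\tilde r$, and multiply the $n$-th kernel by $\sqrt{\varrho(x)/\varrho(y)}$. This defines an operator $\mathcal K_n$ on $L^2(0,\infty)$. Its three densities become $(2\pi s_n)^{-1/2}e^{-q(x,y)}$, where $q$ is, respectively,
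$$\frac{\beta_n(x+y)^2+\gamma_n(x-y)^2}8,\qquad\frac{\gamma_n(x+y)^2+\beta_n(x-y)^2}8,\qquad\frac{\kappa x^2+(2\alpha_n-\kappa)y^2}4.$$
Let $\mathcal T_n$ be the operator given by the first of these.

Now allow complex $t$ with $|\operatorname{Im}t|\le1$ and $t_0=\operatorname{Re}t$ large. The imaginary part changes the modulus of each Gaussian by a uniformly bounded factor. On real arguments, all three forms are at least $\beta_n(x^2+y^2)/4$, and their coefficients differ by $O(A^n)$. Also $\gamma_n,\alpha_n\ge\kappa$. Hilbert–Schmidt estimates therefore give, with $C$ independent of $n$ and $t$,
$$\|\mathcal K_n\|\le CA^n|t|^2e^{-\beta_nt_0^2/2},\qquad\|\mathcal T_n\|\le Ce^{-\beta_nt_0^2/2},\qquad\|\mathcal K_n-\mathcal T_n\|\le Ce^{-\kappa t_0^2/2}. \tag{12}$$

Thus $\mathcal K=\sum_n\mathcal K_n$ is holomorphic and small in the half-strip. Put $\psi(r)=(\kappa/2\pi)^{1/4}e^{-\kappa(t+r)^2/4}$. By (11) and Kac's identity,
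$$f:=\frac{e^{\kappa t^2/2}}{2G}=e^{\kappa t^2/2}\int_0^\infty\psi\,(I+\mathcal K)^{-1}\psi\,\mathrm dr$$
for large real $t$. The right side continues $f$ to the half-strip. It suffices to prove that $f$ is not differentially algebraic.

*2) Finite expansions.* Fix $J\ge1$. For a possibly empty sequence $\mathbf n=(n_1,\dots,n_k)$ of positive integers, put $\beta_{\mathbf n}=\sum_i\beta_{n_i}$. By (12), the Neumann series gives, for some $\varepsilon>0$,
$$f=\sum_{\beta_{\mathbf n}\le\beta_J}(-1)^kR_{\mathbf n}(t)\,e^{-\beta_{\mathbf n}t^2/2}+O\big(e^{-(\beta_J+\varepsilon)t_0^2/2}\big). \tag{13}$$
The sum is finite, and its terms come from $\int\psi\,\mathcal T_{n_1}\cdots\mathcal T_{n_k}\psi$. Expanding the quadratic forms shows that
$$R_{\mathbf n}(t)=C_{\mathbf n}\int_{[0,\infty)^{k+1}}e^{-t\,l\cdot r-q(r)}\,\mathrm dr.$$
Here $C_{\mathbf n}>0$, the vector $l$ has positive entries, and $q$ is a nonnegative quadratic form.

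We use Watson's uniqueness theorem [19, Ch. 4] in the following form. Consider holomorphic functions on $|\arg t|<\pi/3$, $|t|$ large, with an expansion in $1/t$ whose remainder after $L$ terms is at most $C^{L+1}\sqrt{L!}\,|t|^{-L}$ on each closed subsector. These functions form an algebra closed under $D$. Since the opening exceeds $\pi/2$, only the zero function has zero expansion.

Each $R_{\mathbf n}$ belongs to this algebra, because Taylor expansion of $e^{-q}$ to $L$ terms leaves an error of at most $C^{L+1}L!\,|t|^{-2L}$. Consequently, a polynomial in $t$, the $R_{\mathbf n}$ and their derivatives is either identically zero or asymptotic to $Ct^b$ with $C\ne0$.

Say that a function has *exponent* $\nu$ if it is asymptotic to $Ct^be^{-\nu t^2/2}$ as $t\to+\infty$, with $C\ne0$ and $b\in\mathbb Z$. Let $f_J$ be the sum of the terms in (13) with $\beta_{\mathbf n}<\beta_J$, and put $\Delta_J=f-f_J$. We have two facts.

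(a) For every $Q$, the function $Q[f_J]$ is zero or has an exponent in $\Lambda_{J-1}$. This follows from the preceding paragraphs.

(b) For every $i\ge0$, we have $\Delta_J^{(i)}\sim C_J(-\beta_Jt)^i\,t^{-2}e^{-\beta_Jt^2/2}$, with $C_J\ne0$. Indeed, by (10), only $\mathbf n=(J)$ has $\beta_{\mathbf n}=\beta_J$. Cauchy's estimate in the half-strip controls the derivatives of the remainder in (13).

*3) No differential polynomial vanishes.* We prove the following for every nonzero $Q$, by induction on its total degree in the $Y_i$:

> $Q[f]$ has an exponent $\nu(Q)\in\bigcup_n\Lambda_n$, and $\nu(Q)<\nu(Q_i)+\kappa$ whenever $Q_i\ne0$.

Degree zero is immediate. For positive degree, let $\nu_k$ be the least exponent among the nonzero $k$-th partial derivatives of $Q$ in the $Y_i$, for $1\le k\le\deg Q$. The induction hypothesis gives $\nu_{k-1}<\nu_k+\kappa$ for $k\ge2$. Since $\beta_J\to\kappa$, all large $J$ satisfy
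$$\nu_1\in\Lambda_{J-1},\qquad\nu_1+\beta_J<\nu_k+k\beta_J\quad(k\ge2). \tag{14}$$

Expanding $Q[f-\Delta_J]$ gives
$$Q[f]=Q[f_J]+\sum_iQ_i[f]\,\Delta_J^{(i)}+\text{terms of degree at least two in the }\Delta_J^{(i)}.$$
By (b), the leading coefficient of the linear sum is $C_J$ times a fixed nonzero polynomial evaluated at $\beta_J$. For all large $J$, that sum therefore has exponent $\nu_1+\beta_J$. By (14), the higher terms are exponentially smaller.

By (10) and (14), $\nu_1+\beta_J\notin\Lambda_{J-1}$. By (a), the leading term of the linear sum cannot cancel against $Q[f_J]$. Hence $Q[f]$ has an exponent in $\Lambda_J$, and
$$\nu(Q)\le\nu_1+\beta_J<\nu_1+\kappa.$$
This completes the induction. In particular, $Q[f]\ne0$ for every nonzero $Q$. ∎
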